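\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{props}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\av}{av}

\begin{document}
\begin{frontmatter}
\title{A Sharp Tail Condition for the Existence of Optimal Controls under General L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how heavy the tails of a L\'evy noise may be before control problems in the strong formulation lose their optimal controls. The problems have $C^2$ data, bounded rewards and locally invertible jumps. The control enters only the drift, affinely, and the reward is strongly concave in it. If the noise has a Brownian part or infinite activity, then all such problems have an optimal control for almost every initial state if and only if the L\'evy measure satisfies
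\[
\liminf_{M\to\infty}\frac{1}{\log\log M}\int_{|\eta|\ge1}(|\eta|\wedge M)^2\,\nu(d\eta)=0 .
\]
When this fails, as it does for every stable law of index below two, there is a smooth problem which has no optimal control from any initial state.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In the strong formulation of a stochastic control problem the noise is given in advance, and a control is a non-anticipative function of it. One studies the value
\begin{equation}\label{eq:intro}
V(s,x)=\sup_{u\in\A_s}\E\Big(\int_s^T f(t,X_t,u_t)\,dt+h(X_T)\Big),
\end{equation}
where $X$ is the controlled state started from $X_s=x$ and $\A_s$ is the set of such controls. The purpose of the dynamic programming principle (DPP) is to lead to a control which attains this supremum. We ask for which noises there is one to be found.

Three routes to existence are classical. If the probability space may be enlarged, compactness gives an optimal control in the weak sense \cite{ENJ,HL}. If the dynamics are linear and the reward is jointly concave, convex analysis gives one in the strong sense \cite{YZ}. If the Brownian part is non-degenerate, the closed-loop equation of an optimal feedback has a strong solution (see \cite{Bor}). Outside these cases one meets the obstruction discovered by Tsirelson \cite{Tsi}: the best trajectory need not be a function of the noise. Cox and Robinson \cite{CR} found a closed-loop equation of this kind in a problem with controlled volatility. The closest positive result that we know is due to Cardaliaguet and Souganidis \cite{CS}. They obtain optimal trajectories from almost every initial state when the noise is Brownian and additive and the Hamiltonian is quadratic and isotropic. Their feedback is one-sided Lipschitz. Flows of such fields, with a possibly degenerate Brownian coefficient constant in space, are constructed by Lions and Seeger \cite{LS}.

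For equations driven by a L\'evy noise with L\'evy measure $\nu$, it is customary to assume at least that
\begin{equation}\label{eq:second}
\int_{|\eta|\ge1}|\eta|^2\,\nu(d\eta)<\infty .
\end{equation}
Goldys and Wu \cite{GW} showed that the DPP in the strong formulation needs no moments. They remove the jumps larger than $M$ and let $M\to\infty$. This changes a bounded reward only on an event of small probability, so one might expect the tails of $\nu$ to be irrelevant to existence as well.

We show that they are decisive, and we find the exact border. For the class of problems described in Section 2, and a noise with a Brownian part or infinite activity, the border is
\begin{equation}\label{eq:LL}
\liminf_{M\to\infty}\frac{1}{\log\log M}\int_{|\eta|\ge1}(|\eta|\wedge M)^2\,\nu(d\eta)=0 .
\end{equation}
This is strictly weaker than \eqref{eq:second}. Under \eqref{eq:LL}, every problem of the class has a unique optimal control, of feedback form, from almost every initial state. Neither ellipticity nor concavity in the state is assumed. If \eqref{eq:LL} fails, some smooth problem of the class has no optimal control from any initial state, although the DPP holds for it.

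The iterated logarithm has the following origin. Write $L(M)$ for the integral in \eqref{eq:LL}. Successive jumps multiply a small displacement of the state, so at the scale $1/M$ the expected reward can have curvature as large as $e^{CL(M)}$. We show that a curvature of order $o(\log M)$ is too small to separate nearly optimal trajectories. A sufficiently high power of $\log M$, on the other hand, can bring a whole disc of optimal trajectories to one point, which they then have to leave along a solution of an equation of Tsirelson's type.

Several ideas are borrowed. The cut-off is that of \cite{GW}. The logarithmic functional in Lemma \ref{lem:log} comes from Crippa and De Lellis \cite{CD}, and we use it with a sublogarithmic bound as Champagnat and Jabin do \cite{CJ}. Inequality \eqref{eq:shift} is a finite-difference relative of the Hessian estimates in the adjoint method of Evans \cite{Ev}. The random rotations in Section 5 are modelled on \cite{Tsi,Yor}.

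Section 2 sets up the problem and states the results. Section 3 contains estimates for the truncated problem and for the flow. Existence is proved in Section 4 and non-existence in Section 5.

\section{Problem Formulation}

Fix $T>0$. On the canonical Wiener--Poisson space, let $W$ be an $m$-dimensional Brownian motion, where $m=0$ is allowed. Let $N$ be an independent Poisson random measure with intensity $dt\,\nu(d\eta)$, where $\nu$ is a L\'evy measure on $\R^q_0=\R^q\setminus\{0\}$, and let $\tilde N$ be its compensated version. A jump is called \emph{large} if its mark satisfies $|\eta|\ge1$, and we put $\Lambda=\nu(|\eta|\ge1)$.

Let $A\subset\R^\ell$ be compact and convex. The set $\A_s$ consists of the $A$-valued processes which are predictable for the augmented filtration of the increments of $(W,N)$ after time $s$. Controls which agree $dt\otimes\PP$-a.e.\ are identified. The state $X=X^{u,s,x}\in\R^d$ solves
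\begin{equation}\label{eq:sde}
\begin{aligned}
dX_t={}&\big(b(t,X_t)+B(t,X_t)u_t\big)dt+\sigma(t,X_t)\,dW_t\\
&+\int_{|\eta|<1}\gamma(t,X_{t-},\eta)\tilde N(dt,d\eta)+\int_{|\eta|\ge1}\gamma(t,X_{t-},\eta)N(dt,d\eta),
\end{aligned}
\end{equation}
with $X_s=x$. The expectation in \eqref{eq:intro} is denoted by $V^u(s,x)$. A control is \emph{optimal} if $V^u(s,x)=V(s,x)$, and a sequence $(u^i)$ is \emph{maximizing} if $V^{u^i}(s,x)\to V(s,x)$. The letter $C$ stands for constants whose value may change, and matrices carry the operator norm.

\medskip\noindent\textbf{Assumption 1.} The functions $b,B,\sigma,f,h$ are continuous, $\gamma$ is Borel and continuous in $(t,x)$, and all of them are $C^2$ in $x$. Moreover:
\begin{enumerate}
\item[(a)] $B,f,h$ are bounded, and so are the first and second $x$-derivatives of $b,B,\sigma,f,h$;
\item[(b)] $|\gamma(t,0,\eta)|\le C|\eta|$ and $|D_x\gamma|+|D_x^2\gamma|\le k(\eta)\le C|\eta|$ for a Borel function $k$;
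\item[(c)] $I+D_x\gamma$ is invertible, and $|(I+D_x\gamma)^{-1}|\le k'(\eta)$ for a finite Borel function $k'\ge1$;
\item[(d)] $a\mapsto f(t,x,a)+\frac\kappa2|a|^2$ is concave on $A$, for a constant $\kappa>0$.
\end{enumerate}

We call a problem \emph{regular} if it satisfies Assumption 1. Regular problems fall within the setting of \cite{GW}, and no moment of $\nu$ is involved in their definition. Put
\[
L_k(M)=\int_{|\eta|\ge1}(k(\eta)\wedge M)^2\,\nu(d\eta),\qquad
\Theta(k)=\liminf_{M\to\infty}\frac{L_k(M)}{\log\log M}.
\]

\begin{theorem}[Existence]\label{thm:ex}
For every regular problem there are a constant $C_0>0$ and a Borel function $\alpha:[0,T]\times\R^d\to A$ with the following property. Let $s<T$ and suppose that $\Theta(k)=0$, or more generally that $C_0(T-s)\Theta(k)<1$. Then, for Lebesgue almost every $x$, there is a unique optimal control $u^*\in\A_s$. Every maximizing sequence converges to it in $L^2(dt\otimes\PP)$, and $u^*_t=\alpha(t,X^{u^*,s,x}_{t-})$.
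\end{theorem}

\begin{theorem}[Non-existence]\label{thm:non}
Suppose that $m\ge1$ or $\nu(\R^q_0)=\infty$, and that \eqref{eq:LL} fails. For every $T'\in[0,T)$ there is a regular problem with $d=7$ such that
\[
V^u(s,x)<V(s,x)\qquad\text{for all } s\le T',\ x\in\R^7,\ u\in\A_s .
\]
Its data are $C^\infty$ in $(t,x)$, the maps $x\mapsto x+\gamma(t,x,\eta)$ are diffeomorphisms, and $k'$ is constant.
\end{theorem}

Since $k(\eta)\le C|\eta|$, condition \eqref{eq:LL} implies $\Theta(k)=0$. The two theorems therefore give the following criterion.

\begin{corollary}\label{cor:main}
Suppose that $m\ge1$ or $\nu(\R^q_0)=\infty$. Then the following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:LL} holds.
\item Every regular problem has an optimal control from $(0,x)$ for at least one $x$.
\item Every regular problem has, for every $s<T$ and almost every $x$, a unique optimal control, and it is of feedback form.
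\end{enumerate}
\end{corollary}

\begin{remark}
Let $\nu(|\eta|>r)\asymp r^{-2}(\log r)^{-1}(\log\log r)^{-\beta}$ as $r\to\infty$. Then \eqref{eq:LL} holds exactly when $\beta>0$, and \eqref{eq:second} holds exactly when $\beta>1$. Condition \eqref{eq:LL} fails for all stable L\'evy measures. If the large jumps of a regular problem do not depend on the state, then we can take $L_k=0$, and Theorem \ref{thm:ex} applies to it for every $\nu$.
\end{remark}

\section{Auxiliary Results}

In this section and the next, Assumption 1 is in force. For $M\ge1$ let
\[
E_M=\{|\eta|\ge1,\ k(\eta)>M\},\qquad \Omega_M=\{N((s,T]\times E_M)=0\}.
\]
Let $X^{u,s,x,M}$ solve \eqref{eq:sde} with the marks in $E_M$ omitted, and let $V^{u,M}$ and $V^M$ be the corresponding reward and value. The index $M=\infty$ refers to the original problem. The two state processes agree on $\Omega_M$. Hence, uniformly in $(u,s,x)$,
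\begin{equation}\label{eq:cut}
|V^{u,M}-V^u|+|V^M-V|\le C\nu(E_M).
\end{equation}
Note that $\nu(E_M)\to0$ and $\nu(E_M)\le L_k(M)/M^2$.

We first find how the regularity of the truncated problem depends on $M$. Write $\square_\xi g(x)=g(x+\xi)+g(x-\xi)-2g(x)$.

\begin{lemma}\label{lem:second}
For $M<\infty$, the function $V^{u,M}(s,\cdot)$ is Lipschitz, uniformly in $u$ and $s$. There are constants $C\ge1$ and $C_0>0$, independent of $u,s,M$, such that
\[
|\square_\xi V^{u,M}(s,x)|\le\lambda_M(s)|\xi|^2,\qquad \lambda_M(s)=Ce^{C_0(T-s)L_k(M)}.
\]
In particular, $V^M(s,x)+\frac12\lambda_M(s)|x|^2$ is convex in $x$.
\end{lemma}

\begin{proof}
Let $X$ and $X^\pm$ be the truncated states started at $x$ and $x\pm\xi$ under the same control. Put
\[
Y=(Y',Y'')=\big(X^++X^--2X,\ |X^+-X|^2+|X^--X|^2\big).
\]
For a $C^2$ function $g$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|g(X^+)+g(X^-)-2g(X)|\le\|Dg\|_\infty|Y'|+\tfrac12\|D^2g\|_\infty Y''.
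\end{equation}
Use \eqref{eq:taylor} for the coefficients of $Y'$, and It\^o's formula for $Y''$. We find that the drift and diffusion coefficients of $Y$ are bounded by $C|Y|$, and that its jump at a mark $\eta$ is bounded by $C(k+k^2)(\eta)|Y_-|$.

Now let $\phi(y)=(\epsilon^2+|y|^2)^{1/2}$, so that $|D\phi|\le1$ and $|D^2\phi|\le1/\phi$. Consider the drift of $\phi(Y)$. The continuous part contributes at most $C\phi(Y)$. For marks so small that the jump is at most $|Y_-|/2$, the Taylor remainder is at most $C|\eta|^2\phi(Y)$. The other marks with $|\eta|<1$ have finite total measure and contribute at most $C\phi(Y)$. The retained large marks contribute at most $C(\Lambda+L_k(M))\phi(Y)$, because $2k\le1+k^2$. Thus $e^{-(C+C_0L_k(M))t}\phi(Y_t)$ is a nonnegative local supermartingale. As $Y_s=(0,2|\xi|^2)$, letting $\epsilon\to0$ gives
\[
\E|Y_t|\le Ce^{C_0(T-s)L_k(M)}|\xi|^2 .
\]
The bound on $\E Y''_t$ gives the Lipschitz property, and \eqref{eq:taylor} applied to $f$ and $h$ gives the second assertion. The last one follows because a supremum of convex functions is convex.
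\end{proof}

We need the DPP only at deterministic times. We recall the standard argument, for which see \cite{BT,GW}.

\begin{lemma}\label{lem:dpp}
Let $M\le\infty$. The function $V^M$ is continuous. For $u\in\A_s$, $X=X^{u,s,x,M}$ and $t\in[s,T]$, the quantity
\[
\Gamma_u(t)=\E\Big(\int_s^tf(r,X_r,u_r)\,dr+V^M(t,X_t)\Big)
\]
is the supremum of $V^{v,M}(s,x)$ over all $v\in\A_s$ equal to $u$ on $[s,t]$. In particular, $\Gamma_u$ is nonincreasing.
\end{lemma}

\begin{proof}
When the noise up to time $t$ is frozen, such a $v$ becomes an element of $\A_t$. Hence $V^{v,M}(s,x)\le\Gamma_u(t)$. By Lemma \ref{lem:second} and \eqref{eq:cut}, the functions $V^{v,M}(t,\cdot)$ have a common modulus of continuity. So $\R^d$ has a countable Borel partition such that, on each cell, one element of $\A_t$ is $\epsilon$-optimal. Switching at time $t$ to the control of the cell containing $X_t$ gives a reward of at least $\Gamma_u(t)-\epsilon$. It follows that $V^M(s,x)=\sup_u\Gamma_u(t)$. This gives continuity in time, since $X_t\to x$ in probability as $t-s\to0$, uniformly in $u$ and $s$.
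\end{proof}

The next result bounds the distance of a control from a fixed feedback by its loss of reward. It does not require $X_t$ to have a density.

\begin{props}\label{prop:gap}
For each $M<\infty$ there is a Borel function $\alpha^M:[0,T]\times\R^d\to A$ such that, for all $(s,x)$ and $u\in\A_s$,
\[
\frac\kappa2\,\E\int_s^T\big|u_t-\alpha^M(t,X^{u,s,x,M}_t)\big|^2dt\le V^M(s,x)-V^{u,M}(s,x).
\]
\end{props}

\begin{proof}
By Lemmas \ref{lem:second} and \ref{lem:dpp}, there is a bounded Borel selection $p$ of subgradients, satisfying
\begin{equation}\label{eq:sub}
V^M(t,y)\ge V^M(t,x)+\langle p(t,x),y-x\rangle-\tfrac12\lambda_M(0)|y-x|^2 .
\end{equation}
Let $\alpha^M(t,x)$ be the unique maximizer over $A$ of
\[
H(t,x,a)=f(t,x,a)+\langle p(t,x),B(t,x)a\rangle .
\]
It is Borel, and (d) gives $H(t,x,\alpha^M)-H(t,x,a)\ge\frac\kappa2|a-\alpha^M|^2$.

Put $X=X^{u,s,x,M}$, $v_r=\alpha^M(r,X_{r-})$ and $P_r=p(r,X_r)$. Given $t<t'$, let $u'$ equal $v$ on $(t,t']$ and $u$ elsewhere, and let $X'$ be its truncated state. For $r\in[t,t']$ write
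\[
X'_r-X_r=\int_t^rB(r',X_{r'})(v_{r'}-u_{r'})\,dr'+R_r .
\]
The Lipschitz bounds give $\E|R_r|^2\le C_M\int_t^r\E|X'_{r'}-X_{r'}|^2dr'$. By Gronwall's lemma, $\E|X'_r-X_r|^2\le C_M(t'-t)^2$, and then $\E|R_r|^2\le C_M(t'-t)^3$. Lemma \ref{lem:dpp} gives $\Gamma_u(t)=\Gamma_{u'}(t)\ge\Gamma_{u'}(t')$. Using \eqref{eq:sub} at time $t'$, we obtain
\begin{align*}
\Gamma_u(t)-\Gamma_u(t')\ge\E\int_t^{t'}\Big(&f(r,X_r,v_r)-f(r,X_r,u_r)\\
&+\langle P_{t'},B(r,X_r)(v_r-u_r)\rangle\Big)dr-C_M(t'-t)^{3/2}.
\end{align*}
We sum this over a partition of $[s,T]$. The left sides add up to $V^M(s,x)-V^{u,M}(s,x)$. Let $r^+$ be the first partition point after $r$. Take a grid of mesh $\epsilon$ with a uniformly distributed shift, and add the endpoints. The average of $\E\int|P_{r^+}-P_r|\,dr$ over the shift tends to zero with $\epsilon$, by continuity of translations in $L^1$. So this quantity tends to zero along some deterministic partitions of vanishing mesh. Along them, the right sides add up in the limit to $\E\int_s^T(H(r,X_r,v_r)-H(r,X_r,u_r))\,dr$. This proves the claim.
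\end{proof}

The last two lemmas are estimates in probability, and they hold for every $\nu$. Fix $(s,x)$, and fix $\eta_0\in(0,1)$ such that $k(\eta)\le\frac12$ for $|\eta|<\eta_0$.

\begin{lemma}\label{lem:flow}
For each $u\in\A_s$, the field $\varphi_t(y)=X^{u,s,y}_t$ has a version which is $C^1$ in $y$. For every $\delta>0$ there are a constant $K\ge1$, independent of $u$, and an event $G^u$ with $\PP(G^u)\ge1-\delta$, on which
\[
\int_{|z-\varphi_t(x)|\le2r/K}g(z)\,dz\le K\int_{|\xi|\le r}g(\varphi_t(x+\xi))\,d\xi
\]
for all $t\in[s,T]$, all $r\le1/K$ and all Borel $g\ge0$.
\end{lemma}

\begin{proof}
The events $\Omega_M$ increase to an event of full probability and do not depend on $u$. It is therefore enough to treat the equation truncated at a fixed level. For that equation, $k^p$ is integrable over the retained marks for every $p\ge2$. For a coordinate vector $e$ let $Q_t(y,r)=(\varphi_t(y+re)-\varphi_t(y))/r$. The $L^p$ inequalities for stochastic integrals and Gronwall's lemma give $\E\sup_t|Q_t(y,r)|^p\le C_p$ and
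\[
\E\sup_t|Q_t(y,r)-Q_t(y',r')|^p\le C_p(|y-y'|+|r-r'|)^p .
\]
These are the usual estimates behind differentiability of the flow \cite{FK,Kun}. They use only the bounds on the first two derivatives of the coefficients, so $C_p$ does not depend on $u$. Kolmogorov's criterion gives a $C^1$ version such that $\sup_t\|D\varphi_t\|_{C^{1/2}(|y-x|\le1)}$ has expectation bounded uniformly in $u$.

The matrix $J_t=D\varphi_t(x)$ solves the linearized equation. So $\det J_t$ is a scalar stochastic exponential, and $\log|\det J_t|$ is a sum of two terms. The first has bounded drift and diffusion coefficients, and compensated jumps of size at most $C|\eta|$ at the marks $|\eta|<\eta_0$. The second is the sum of the numbers $\log|\det(I+D_x\gamma)|\ge-d\log k'(\eta)$ over the finitely many jumps with $|\eta|\ge\eta_0$. As $|J^{-1}|\le|J|^{d-1}/|\det J|$, the variable $\sup_t|J_t^{-1}|$ is bounded in probability, uniformly in $u$.

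Let $G^u$ be the event on which both suprema are at most a large constant $K_0\ge1$. If $r\le(2K_0^2)^{-2}$, then on $G^u$ the map $y\mapsto J_t^{-1}\varphi_t(y)-y$ is $\frac12$-Lipschitz on $\{|y-x|\le r\}$. Hence $\varphi_t$ is injective on this ball, and its image contains the ball of radius $r/(2K_0)$ about $\varphi_t(x)$. Since $|\det D\varphi_t|\le K_0^d$, a change of variables completes the proof.
\end{proof}

\begin{lemma}\label{lem:log}
Let $u,v\in\A_s$, $\Delta=X^{u,s,x}-X^{v,s,x}$ and $\epsilon>0$. Then
\[
\sup_t\log\Big(1+\frac{|\Delta_t|}\epsilon\Big)\le C\int_s^T\frac{|u_t-v_t|}{\epsilon+|\Delta_t|}\,dt+R^{u,v,\epsilon},
\]
where the family of all the variables $R^{u,v,\epsilon}$ is bounded in probability.
\end{lemma}

\begin{proof}
The function $\Phi(y)=\frac12\log(1+|y|^2/\epsilon^2)$ differs from $\log(1+|y|/\epsilon)$ by at most $\frac12\log2$. It satisfies $|D^i\Phi(y)|\le C(\epsilon+|y|)^{-i}$ for $i=1,2$. Apply It\^o's formula to $\Phi(\Delta)$. The term containing $u-v$ is bounded by the displayed integral. A jump with $|\eta|\ge\eta_0$ increases $\Phi(\Delta)$ by at most $\log(1+k(\eta))$, and there are finitely many such jumps. The remaining terms are a drift bounded by $C$ and a martingale whose predictable quadratic variation is bounded by $C$.
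\end{proof}

\section{The Proof of Existence}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
We take $C_0$ from Lemma \ref{lem:second}, and write $\av$ for the Lebesgue average.

\emph{Step 1: choice of the initial states.} For $n\ge1$ and $M=2^n$ put
\[
S_n(x)=L_k(M)+\sum_{j=0}^n4^j\av_{|\xi|\le2^{-j}}\Big(\square_\xi V^M(s,x)+\lambda_M(s)|\xi|^2\Big).
\]
All terms are nonnegative by Lemma \ref{lem:second}. For $0\le\chi\in C_c^\infty(\R^d)$ we have $\int\chi\,\square_\xi V^M=\int V^M\square_\xi\chi\le C_\chi|\xi|^2$, uniformly in $M$. Therefore
\[
\int\chi S_n\,dx\le C_\chi\Big(L_k(2^n)+n\,e^{C_0(T-s)L_k(2^n)}\Big).
\]
Choose $\Theta'>\Theta(k)$ with $C_0(T-s)\Theta'<1$. Since $L_k$ is nondecreasing, $L_k(2^n)\le\Theta'\log n$ for infinitely many $n$. Along these $n$ the right side is $o(n^2)$. By Fatou's lemma,
\begin{equation}\label{eq:good}
\liminf_{n\to\infty}n^{-2}S_n(x)=0
\end{equation}
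for almost every $x$. Fix such an $x$.

\emph{Step 2: a nearly optimal control remains so from nearby states.} Let $V(s,x)-V^u(s,x)\le\epsilon$. The loss $\mathcal L=V^M(s,\cdot)-V^{u,M}(s,\cdot)$ is nonnegative, so Lemma \ref{lem:second} and \eqref{eq:cut} give
\begin{equation}\label{eq:shift}
\begin{aligned}
\mathcal L(x+\xi)&\le\square_\xi\mathcal L(x)+2\mathcal L(x)\\
&\le\square_\xi V^M(s,x)+\lambda_M(s)|\xi|^2+2\epsilon+C4^{-n}L_k(M).
\end{aligned}
\end{equation}
For $0\le j\le n$ define
\[
m_j^u(t)=4^j\av_{|\xi|\le2^{-j}}\big|u_t-\alpha^M(t,X^{u,s,x+\xi,M}_t)\big|^2 .
\]
Proposition \ref{prop:gap}, applied at the points $x+\xi$, and \eqref{eq:shift} yield
\begin{equation}\label{eq:sum}
\E\int_s^T\sum_{j=0}^nm_j^u(t)\,dt\le C\big(S_n(x)+4^n\epsilon\big).
\end{equation}

\emph{Step 3: comparison of two controls.} Let $u$ and $v$ both be $\epsilon$-optimal, and let $\Delta$ be the difference of their states. Given $\delta$, take $K$ from Lemma \ref{lem:flow}, and let $2^n\ge K$. We work on $G=G^u\cap G^v\cap\Omega_M$, where the truncated and the original flows agree.

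Call $j\le n$ \emph{suitable} at time $t$ if $2^j\ge K$ and $|\Delta_t|\le2^{-j}/K$. For such $j$, the ball of radius $2^{-j}/K$ about $X^{u,s,x}_t$ lies within distance $2\cdot2^{-j}/K$ of both states. Average the inequality
\[
|u_t-v_t|^2\le2|u_t-\alpha^M(t,z)|^2+2|v_t-\alpha^M(t,z)|^2
\]
over $z$ in this ball. Lemma \ref{lem:flow}, with $r=2^{-j}$, gives
\begin{equation}\label{eq:uv}
|u_t-v_t|^2\le C_K4^{-j}\big(m_j^u(t)+m_j^v(t)\big).
\end{equation}
If no $j$ is suitable, then $|\Delta_t|\ge1/(2K^2)$. Otherwise the largest suitable $j$ satisfies $2^{-j}\le2K(2^{-n}+|\Delta_t|)$. Since $A$ is bounded, in both cases
\[
\frac{|u_t-v_t|}{2^{-n}+|\Delta_t|}\le C_K\Big(1+\sum_{j=0}^n\big(m_j^u(t)+m_j^v(t)\big)\Big)^{1/2}.
\]
By \eqref{eq:sum} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
\E\Big(1_G\int_s^T\frac{|u_t-v_t|}{2^{-n}+|\Delta_t|}\,dt\Big)\le C_K\big(1+S_n(x)+4^n\epsilon\big)^{1/2}.
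\end{equation}

\emph{Step 4: convergence.} Let $(u^i)$ and $(v^i)$ be maximizing sequences, and let $\Delta^i$ be the difference of their states. Fix $r>0$ and put $a_n=\frac12\log(1+2^nr)$, which is of order $n$. Lemma \ref{lem:log}, inequality \eqref{eq:ratio} and Markov's inequality give
\begin{align*}
\limsup_{i\to\infty}\PP\big(\sup_t|\Delta^i_t|>r\big)\le{}&2\delta+T\nu(E_M)+\sup_{u,v}\PP\big(R^{u,v,2^{-n}}>a_n\big)\\
&+C_K\,a_n^{-1}\big(1+S_n(x)\big)^{1/2}.
\end{align*}
Let $n\to\infty$ along a sequence realizing \eqref{eq:good}, and then let $\delta\to0$. We conclude that $\sup_t|\Delta_t^i|\to0$ in probability.

For fixed $n$, the index $j=n$ is therefore suitable at all times, with probability tending to one as $i\to\infty$. Now \eqref{eq:uv} and \eqref{eq:sum} give
\[
\limsup_{i\to\infty}\E\int_s^T|u^i_t-v^i_t|^2dt\le C\big(\delta+\nu(E_M)\big)+C_K4^{-n}S_n(x).
\]
The same passage to the limit shows that the left side is zero. Applying this to pairs of subsequences, we see that every maximizing sequence is Cauchy in $L^2(dt\otimes\PP)$. All of them have the same limit $u^*\in\A_s$. By Lemma \ref{lem:log}, convergence of controls in $L^2$ implies uniform convergence of the states in probability. Since $f$ and $h$ are bounded and continuous, $u^*$ is optimal. It is unique, because any optimal control forms a constant maximizing sequence.

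\emph{Step 5: the feedback.} Choose $M_i\to\infty$ with $\sum_i\nu(E_{M_i})<\infty$. Let $\alpha=\lim_i\alpha^{M_i}$ where the limit exists, and let $\alpha$ be a fixed element of $A$ elsewhere. By Proposition \ref{prop:gap} and \eqref{eq:cut},
\[
\sum_i\E\int_s^T\big|u^*_t-\alpha^{M_i}(t,X^{u^*,s,x,M_i}_t)\big|^2dt<\infty .
\]
Almost surely, $X^{u^*,s,x,M_i}=X^{u^*,s,x}$ for all large $i$. Hence $u_t^*=\alpha(t,X^{u^*,s,x}_{t-})$ holds $dt\otimes\PP$-a.e.
\end{proof}

\section{The Proof of Non-existence}

Assume the hypotheses of Theorem \ref{thm:non}. An affine change of time multiplies $\nu$ by a constant and preserves these hypotheses. We may thus take $T'=-2$ and $T=3$.

We first build a potential $U$ whose gradient flow contracts a disc to its centre, and then expands again through infinitely many random rotations. Following this flow is optimal for a certain running reward $F$, whose second derivatives are unbounded. We then obtain $F$ exactly as the expectation of a smooth terminal reward, by letting the large jumps magnify the state.

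\subsection*{Magnification by the large jumps}

Since \eqref{eq:LL} fails, $\nu$ has unbounded support. Fix disjoint bounded Borel sets $E^+,E^-\subset\{|\eta|\ge1\}$ of positive measure. For a constant $R\ge1$, put $\mu=0$ on $E^+\cup E^-$ and $\mu(\eta)=\lfloor\log_2(R|\eta|)\rfloor$ for all other large marks. Let $\Sigma_t$ be the sum of $\mu$ over the large jumps in a time interval of length $t$. The next lemma is the only place where the size of the tails is used.

\begin{lemma}\label{lem:mag}
If $R$ is large enough, then for all large $n$ there is an integer $0\le H_n<3^n$ with $4^{H_n}\PP(\Sigma_1\ge H_n)\ge100^n$.
\end{lemma}

\begin{proof}
Let $M=2^{2^n}$ and $\mu_M=\mu\wedge\lfloor\log_2(RM)\rfloor$. Off $E^+\cup E^-$ we have $4^{\mu_M}\ge R^2(|\eta|\wedge M)^2/4$. As \eqref{eq:LL} fails, there is $c_1>0$, independent of $R$, such that
\[
\int_{|\eta|\ge1}4^{\mu_M}d\nu\ge c_1R^2n\qquad\text{for all large }n .
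\]
Let $\Sigma'\le\Sigma_1$ be the sum formed with $\mu_M$ in place of $\mu$. Let $\Omega'$ be the event that there are exactly $n$ large jumps in the unit interval. On $\Omega'$ we have $\Sigma'\le n(2^n+\log_2R)<3^n$ for large $n$. Hence
\[
\sum_{0\le H<3^n}4^H\PP(\Sigma_1\ge H)\ge\E\big(4^{\Sigma'}1_{\Omega'}\big)\ge\frac{e^{-\Lambda}(c_1R^2n)^n}{n!}\ge e^{-\Lambda}(c_1R^2)^n .
\]
Choose $R$ with $c_1R^2>300$, and take the largest term of the sum.
\end{proof}

We fix this $R$. Note that $2^{H_n}\ge10^n$.

\subsection*{The potential}

Let $Z=W^1$ if $m\ge1$. Otherwise let $dZ_t=\int_{|\eta|<1}|\eta|\tilde N(dt,d\eta)$. The integral $\zeta$ of a nonzero smooth function against $Z$ is Gaussian, or infinitely divisible with infinite L\'evy measure. So its law has no atoms \cite[Theorem 27.4]{Sato}. By Wiener's theorem, the average of $|\E e^{\ii K\zeta}|^2$ over $0\le K\le r$ tends to zero as $r\to\infty$.

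We can therefore choose, successively for $j\ge1$, first a nonzero function $\sigma_j\in C_c^\infty(0,2^{-j-3})$ and then a number $K_j\ge1$, such that $\zeta_j=\int\sigma_j\,dZ$ satisfies
\begin{equation}\label{eq:zeta}
\|\sigma_j\|_{C^j}\le2^{-j},\qquad\sum_{l<j}K_l\,\E|\zeta_j|\le2^{-j},\qquad|\E e^{\ii K_j\zeta_j}|,\ |\E e^{2\ii K_j\zeta_j}|\le\tfrac14 .
\end{equation}
For any $r\in\R$, the variable $Y=\sin(r+K_j\zeta_j)$ then has variance at least $\frac12-\frac18-\frac1{16}>\frac14$. If $Y'$ is an independent copy, then $|\E e^{\ii Y}|^2=\E\cos(Y-Y')\le1-\frac14\E(Y-Y')^2$. Thus
\begin{equation}\label{eq:spread}
\sup_{r\in\R}\big|\E e^{\ii\sin(r+K_j\zeta_j)}\big|\le\sqrt{7/8}.
\end{equation}

Fix a large $n_0\ge10$, and integers $n_0<n_1<n_2<\cdots$ with $n_j\ge K_j$. We arrange intervals $I_n^\pm$ of length $n^{-2}$, $n\ge n_0$, on the axis of a clock variable $c$.
\begin{itemize}
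\item The intervals $I_n^-$ are adjacent, run from left to right, and accumulate at $0$.
\item The intervals $I_n^+$ run from right to left and accumulate at $0$. They are adjacent, except that a gap $J_j$ of length $2^{-j-3}$ separates $I^+_{n_j+1}$ from $I^+_{n_j}$ for each $j\ge1$.
\end{itemize}
All these intervals lie in $(-\frac14,\frac14)$. Let $\bar\sigma(c)$ be the translate of $\sigma_j$ on $J_j$, and zero outside the gaps. It is smooth by \eqref{eq:zeta}.

By rescaling one fixed function, choose smooth nondecreasing functions $\vartheta_n^\pm(c)$ which go from $0$ to $1$ within the interior of $I_n^\pm$. Put $\psi_{n_j}^+(z)=3\pi+\sin(K_jz)$ for $j\ge1$, and $\psi_n^\pm=2\pi$ in all other cases. Identify $\R^2$ with $\mathbb C$, and let $\chi\in C_c^\infty(\mathbb C)$ equal $1$ on the unit disc. Writing $\vartheta=\vartheta_n^\pm(c)$, $\psi=\psi_n^\pm(z)$ and $\varsigma=(\psi^2-4\pi^2)^{1/2}$, define
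\[
U_n^\pm(c,z,y)=\vartheta'\Big(\pm3^n|y|^2+\frac\varsigma2\operatorname{Re}\big(e^{-2\ii\psi\vartheta}y^2\big)\Big)\chi(2^{H_n}y),\qquad y\in\mathbb C .
\]
Set
\[
U_n=U_n^++U_n^-,\qquad F_n=-\tfrac12|\nabla_yU_n|^2-\partial_cU_n,\qquad U=\sum_nU_n,\qquad F=\sum_nF_n .
\]
A derivative in $c$ or $z$ costs a factor of order at most $n^2$. Therefore
\begin{equation}\label{eq:G}
F_n(c,z,y)=4^{-H_n}G_n(c,z,2^{H_n}y),\qquad\|G_n\|_{C^r}\le C_r9^nn^{2r+4}\quad(r\ge0).
\end{equation}
Since $2^{H_n}\ge10^n$, the series for $U$ converges in $C^1$. Its terms have disjoint supports, so $F=-\frac12|\nabla_yU|^2-\partial_cU$. Put $\rho_n=e^{-3^n}$. We take $n_0$ so large that $|\nabla_yU|\le1$ and $4\rho_n\le2^{-H_n}$ for $n\ge n_0$. This choice does not depend on $n_1,n_2,\dots$

\begin{lemma}\label{lem:ode}
Fix $z$ and consider the equation $dy/dc=\nabla_yU(c,z,y)$.
\begin{enumerate}
\item A solution which enters $I_n^-$ with $|y|\le\rho_n$ leaves it with $|y|\le\rho_{n+1}$.
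\item A solution leaves $I_n^+$ with $|y|=\rho_n$ if and only if it enters with $|y|=\rho_{n+1}$. In that case the crossing multiplies $y/|y|$ by $e^{\ii\psi_n^+(z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I_n^\pm$, and as long as $|y|\le2^{-H_n}$, the equation reads
\[
dy/d\vartheta=\pm2\cdot3^ny+\varsigma e^{2\ii\psi\vartheta}\bar y,\qquad0\le\vartheta\le1 .
\]
Substitute $y=e^{(\pm2\cdot3^n+\ii\psi)\vartheta}Y$. Then $Y'=-\ii\psi Y+\varsigma\bar Y$, and so $Y''=(\varsigma^2-\psi^2)Y=-4\pi^2Y$. Hence $Y(1)=Y(0)$. Also $|Y|\le4|Y(0)|$, since $|Y'(0)|\le2(3\pi+1)|Y(0)|$. As $\rho_{n+1}=e^{-2\cdot3^n}\rho_n$, the solutions of the linear equation with the stated end values satisfy $|y|\le4\rho_n\le2^{-H_n}$ throughout. They therefore solve the full equation. That equation is Lipschitz on $I_n^\pm$, so its solutions are unique forwards and backwards.
\end{proof}

\subsection*{The control problem}

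The state is $x=(c,z,y,p_1,p_2,p_3)\in\R^7$, and $A$ is the closed unit disc in $\mathbb C$. Choose smooth functions $\theta,\iota,\beta:\R\to[0,1]$ as follows. The function $\theta$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The function $\iota$ vanishes for $t\le0$ and equals $1$ for $t\ge\frac14$. The function $\beta$ is nonzero and supported in $(1,2)$.

For $t\in[0,3]$, the motion between large jumps is
\[
dc=\theta(p_1)\,dt,\qquad dz=\theta(p_1)\bar\sigma(c)\,dZ_t,\qquad dy=\iota(t)\theta(p_1)u_t\,dt,\qquad dp_i=0 .
\]
A large jump with mark $\eta$ at time $t$ leaves $c$ and $z$ unchanged. It replaces $(y,p_1,p_2,p_3)$ by
\[
\big(2^{\mu(\eta)}y,\ \ p_1+1,\ \ p_2+\mu(\eta),\ \ p_3+\theta(p_1-1)\,\Xi(t,\eta)\big),
\]
where $\Xi(t,\eta)=(3+\beta(t))1_{E^+}(\eta)-3\cdot1_{E^-}(\eta)$. Thus, if $p_1$ starts near $0$, the first large jump stops the clock and the control. The coordinate $p_2$ records how much $y$ has been magnified. The coordinate $p_3$ moves only at the second large jump. Its role is to make the expected reward depend on the time of the first one through an explicit factor.

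Let $w\in C_c^\infty(\R)$ vanish on $[-\frac14,\frac14]$, equal $(r-3)/\nu(E^+)$ on $[\frac{11}4,\frac{17}4]$, and equal $-(r+3)/\nu(E^-)$ on $[-\frac{13}4,-\frac{11}4]$. Then
\begin{equation}\label{eq:w}
\int_{|\eta|\ge1}w\big(r+\Xi(t,\eta)\big)\nu(d\eta)=\big(r+\beta(t)\big)-r=\beta(t),\qquad|r|<\tfrac14,
\end{equation}
and only marks with $\mu(\eta)=0$ contribute to this integral. Let $\eta_1$ have the law $\Lambda^{-1}\nu|_{\{|\eta|\ge1\}}$ and be independent of $\Sigma$. Put
\[
\Pi_n=\int_1^2e^{-\Lambda t}\beta(t)\,\PP\big(\mu(\eta_1)+\Sigma_{3-t}\ge H_n\big)\,dt .
\]
By Lemma \ref{lem:mag}, $4^{H_n}\Pi_n\ge100^n/C$. Let $g\ge0$ be a smooth function on $\mathbb C$, constant outside a compact set, which vanishes exactly on the circle $|y|=\rho_{n_0}$. The rewards are
\begin{align*}
f(t,x,a)&=-\tfrac12e^{\Lambda t}|a|^2,\\
h(x)&=-\theta(p_1)g(y)+w(p_3)\sum_{n\ge n_0}\frac1{\Lambda\Pi_n}\sum_{l\ge H_n}\theta(p_2-l)\,F_n(c,z,2^{-l}y).
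\end{align*}
At most one integer $l$ contributes at any point, and $2^{H_n-l}\le1$. By \eqref{eq:G}, the $n$th term of the outer sum has $C^r$ norm at most $C_r(9/100)^nn^{2r+4}$. Hence $h$ is smooth, and it is bounded together with all its derivatives.

\begin{props}\label{prop:open}
Let $O$ be the open set of states with $-\frac34<c<-\frac12$, $|y|<\rho_{n_0}$ and $\max_i|p_i|<\frac14$. For $x\in O$ we have $V(0,x)=0$, while $V^u(0,x)<0$ for every $u\in\A_0$.
\end{props}

\begin{proof}
\emph{Step 1: a formula for the reward.} Let $\tau$ be the time of the first large jump. We regard $U$ and $F$ as functions of the state. On $\{\tau>3\}$ we have $h(X_3)=-g(y_3)$. On $\{\tau\le3\}$, let $\Sigma$ be the sum of $\mu$ over all large jumps in $(0,3]$. Then $2^{-\Sigma}y_3=y_{\tau-}$, and $c$ and $z$ do not move from time $\tau$ on. Therefore
\[
h(X_3)=w\big(p_3(3)\big)\sum_n\frac{1_{\{\Sigma\ge H_n\}}}{\Lambda\Pi_n}F_n(X_{\tau-}).
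\]
If $\tau\ge1$, then $c_\tau>\frac14$ and every $F_n(X_{\tau-})$ vanishes. If $\tau<1$, condition on $\tau$ and on the noise strictly before $\tau$. The time and mark of the second large jump have the law $e^{-\Lambda(t-\tau)}dt\,\nu(d\eta)$ on $\{t>\tau,\ |\eta|\ge1\}$. By \eqref{eq:w}, the conditional expectation of $w(p_3(3))1_{\{\Sigma\ge H_n\}}$ is $e^{\Lambda\tau}\Pi_n$.

For a bounded predictable process $Y$, the compensation formula states that $\E(1_{\{\tau\le3\}}Y_\tau)=\Lambda\E\int_0^{\tau\wedge3}Y_t\,dt$. It follows that
\begin{equation}\label{eq:h}
\E h(X_3)=\E\int_0^{\tau\wedge3}e^{\Lambda t}F(X_t)\,dt-\E\big(1_{\{\tau>3\}}g(y_3)\big).
\end{equation}

Before $\tau$ we have $c_t=c_0+t$. While the clock is in one of the intervals $I_n^\pm$, the coordinate $z$ is constant and $\iota=1$. The function $U$ and its first derivatives vanish outside the interiors of these intervals. So, before $\tau$,
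\[
dU(X_t)=\big(\partial_cU+\langle\nabla_yU,u_t\rangle\big)(X_t)\,dt .
\]
Moreover $U(X_0)=0$, and $U(X_3)=0$ on $\{\tau>3\}$. Integrate $d(e^{\Lambda t}U(X_t))$ over $[0,\tau\wedge3)$, and apply the compensation formula to $Y_t=e^{\Lambda t}U(X_{t-})$. The two terms containing $\Lambda U$ cancel, which leaves
\[
\E\int_0^{\tau\wedge3}e^{\Lambda t}\big(\partial_cU+\langle\nabla_yU,u_t\rangle\big)(X_t)\,dt=0 .
\]
Add this and the running reward to \eqref{eq:h}. Completing the square, we obtain
\begin{equation}\label{eq:square}
V^u(0,x)=-\frac12\E\int_0^3e^{\Lambda t}\big|u_t-1_{\{t<\tau\}}\nabla_yU(X_t)\big|^2dt-\E\big(1_{\{\tau>3\}}g(y_3)\big).
\end{equation}

\emph{Step 2: the value is zero.} By \eqref{eq:square}, $V(0,x)\le0$. For a given $n$, use the following control up to time $\tau$, and zero afterwards. While $c<0$, use the feedback $\nabla_yU$. By Lemma \ref{lem:ode}, $y=0$ when $c=0$. Next move at constant velocity, so as to reach $y=\rho_{n+1}$ when the clock enters $I_n^+$. The speed is at most $(n+1)^2\rho_{n+1}\le1$. From then on use the feedback again. Lemma \ref{lem:ode} gives $|y_3|=\rho_{n_0}$ on $\{\tau>3\}$. By \eqref{eq:square}, the reward is at least $-C\operatorname{dist}(0,I_n^+)$, which tends to zero.

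\emph{Step 3: the value is not attained.} Suppose that $V^u(0,x)=0$. We work under $\mathbb Q=\PP(\,\cdot\mid\tau>3)$. Under $\mathbb Q$, the Brownian motion and the small jumps keep their law, and they generate the filtration up to null sets. By \eqref{eq:square}, $y$ solves the equation of Lemma \ref{lem:ode} and $|y_3|=\rho_{n_0}$. Going backwards with that lemma, we see that $|y|=\rho_n$ at the right end of every $I_n^+$.

Let $\Upsilon=y_3/|y_3|$, and let $\Upsilon_j$ be the value of $y/|y|$ when the clock enters $J_j$. Let $z_l$ be the value of $z$ on $I^+_{n_l}$. Then
\begin{equation}\label{eq:phase}
\Upsilon=\Upsilon_j\exp\Big(\ii\sum_{l=1}^j\big(3\pi+\sin(K_lz_l)\big)\Big).
\end{equation}
Let $\mathcal G_j$ be generated by the increments of the noise outside the deterministic time interval $J_j-c_0$. The increment of $z$ over that interval is independent of $\mathcal G_j$ and has the law of $\zeta_j$, so we denote it by $\zeta_j$. The variables $z_l-\zeta_j$, $l\le j$, are $\mathcal G_j$-measurable. \emph{Because $u$ is adapted}, $\Upsilon_j$ is also $\mathcal G_j$-measurable.

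In \eqref{eq:phase}, replace $z_l$ by $z_l-\zeta_j$ for every $l<j$. This changes the right side by at most $\sum_{l<j}K_l|\zeta_j|$. Now \eqref{eq:zeta} and \eqref{eq:spread} give
\[
\big|\E_{\mathbb Q}(\Upsilon\mid\mathcal G_j)\big|\le\sqrt{7/8}+2^{-j}.
\]
On the other hand, $\mathcal G_j$ contains the $\sigma$-algebra of the increments outside $(-c_0,-c_0+\sup J_j)$. These smaller $\sigma$-algebras increase, and together they generate the whole noise. Hence $\E_{\mathbb Q}(\Upsilon\mid\mathcal G_j)\to\Upsilon$ in $L^2(\mathbb Q)$. As $|\Upsilon|=1$, this is a contradiction.
\end{proof}

It remains to lead the state into $O$ from an arbitrary starting point.

\begin{proof}[Proof of Theorem \ref{thm:non}]
We extend the problem to $t<0$ by multiplying all coefficients of the state equation by $\iota(t+1)$. For $|\eta|\ge1$ we also add to $\gamma$ a smooth function $v(t)\in\R^7$, supported in $(-2,-1)$, whose range contains the segment $[-1,1]$ of every coordinate axis. The formula for $f$ is unchanged.

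The data are smooth in $(t,x)$. Conditions (a), (b) and (d) of Assumption 1 hold, with $k(\eta)=C|\eta|$, because $2^{\mu(\eta)}\le R|\eta|$. Each map $x\mapsto x+\gamma(t,x,\eta)$ consists of a dilation of $y$ by a factor of at least one, a translation, and a shear with uniformly bounded derivatives. It is thus a diffeomorphism, and (c) holds with a constant $k'$.

Let $s\le-2$ and $x\in\R^7$. The control does not affect the state before time $0$. The variable $X_{-1}-x$ is the sum of $v$ over the times of the large jumps in $(-2,-1)$, so its support is $\R^7$. Suppose that $|p_1|<\frac14$ at time $-1$ and that no large jump occurs in $(-1,0]$. Then $y,p_1,p_2,p_3$ do not move during that period, and $c$ increases by a fixed constant. Since $O$ places no restriction on $z$, we get $\PP(X_0\in O)>0$.

Lemma \ref{lem:dpp}, applied to the zero control, gives $V(s,x)\ge\E V(0,X_0)$. Let $u\in\A_s$, and let $u^\omega\in\A_0$ be obtained from it by freezing the noise up to time $0$. Since $f\le0$,
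\[
V^u(s,x)\le\int V^{u^\omega}\big(0,X_0(\omega)\big)\,\PP(d\omega)<\E V(0,X_0)\le V(s,x).
\]
The middle inequality is strict by Proposition \ref{prop:open}. The theorem is proved.
\end{proof}

\end{document}
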